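# HOW MANY CHECKPOINTS IDENTIFY A TASK? THE EXACT INFORMATION BOUNDARY IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-free model merging would benefit from knowing each task's input covariance on the directions changed by fine-tuning, but it sees only weights. A recent theorem constructs two linear regression tasks with the same label map and final weights whose normalized covariances differ on those directions. We compute the exact dimension of this ambiguity for almost every task. The formula covers every positive gradient descent schedule and every set of saved checkpoints, with the label map known or unknown. We also prove a converse: enough checkpoints determine the covariance on the updated directions, together with its entire spectrum. For input dimension $n$ and update rank $r$, in a sufficiently long run, $2\sqrt{n/r}+O(1)$ suitably timed checkpoints are necessary and sufficient. Equally spaced checkpoints at a constant step size require $n/r+O(1)$.

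## 1 INTRODUCTION

Model merging builds one model from several experts fine-tuned from a common initialization. To match an expert's responses in a linear layer, one needs the second moment of that expert's inputs (Jin et al., 2023). Without the training data, this information must come from the weights.

Anonymous (2026, Theorem 1) showed that the final weights can fail to supply it. In centered linear regression, they construct two covariances that share a label map and an endpoint but induce different normalized geometries on the row space of the update. They also show that, when the label map is unknown, the endpoint is compatible with every positive-definite geometry on that space.

The first statement concerns a specially constructed task, and both concern a single trained checkpoint. Training runs often save several. *How much ambiguity remains for a typical task, and how many checkpoints remove it?*

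We answer both questions in the same regression model. Each checkpoint applies a known polynomial to the covariance. Inner products between checkpoints reveal matrix moments for all pairwise products of these polynomials. The span of these products, whose dimension can be quadratic in the number of checkpoints, determines the boundary.

Our contributions are:

- We give the dimension of the set of compatible geometries for almost every task. For a single endpoint, this strengthens the earlier example to a continuum of known dimension at almost every task.
- We prove exact identification on the other side of the boundary, except for at most one borderline input dimension, where we prove finiteness.
- We show that the optimal number of checkpoints follows a square-root law, which equal spacing at a constant step size does not attain.

## 2 Related Work

**Covariance information in task vectors.** ACE-Merging and ACTMat use the Gram matrix of an update as a covariance proxy, justified under assumptions on the gradients (Xu et al., 2026; Abdel Hameed et al., 2026). The closest work is Anonymous (2026), whose model and identification target we adopt. Besides the theorem above, their appendix solves the fixed-label problem for one gradient step and for one two-step family. It does not consider intermediate checkpoints.

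**Spectral recovery from trajectories.** Dynamical sampling recovers spectra from consecutive observations by Prony-type methods (Aldroubi & Krishtal, 2014). Reading moments from inner products of Krylov vectors is classical (Golub & Meurant, 2010). Placing few sensors so that their pairwise sums cover many positions is the coarray principle (Hoctor & Kassam, 1990). We use all three ideas. Our problem also requires the exact number of independent constraints in a family of matrix moments with arbitrary gaps.

**Secant varieties.** That number is the dimension of the cone over a secant variety of a rational curve times a quadratic Veronese variety. It is known for rational normal curves, which correspond to the progressions defined below (Abrescia, 2008; Ballico et al., 2012). Rank two falls under the classification of defective surfaces (see Chiantini & Ciliberto, 2002). Proposition 2 treats all rational curves and all ranks. Its proof specializes points to coordinate subspaces, in the spirit of Abo et al. (2009). For uniqueness we apply a theorem of Massarenti & Mella (2024).

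## 3 What Can a Set of Checkpoints Identify?

### 3.1 The observation problem

Inputs $x\in\mathbb R^n$ are centered with covariance $H$, and labels are $W^\star x\in\mathbb R^m$. Full-batch gradient descent on $\frac12\mathbb E\|(W-W^\star)x\|^2$ starts at $W_0$ and uses known steps $\eta_0,\dots,\eta_{T-1}>0$. Zero steps can be deleted. With $A=W^\star-W_0$,

$$W_t-W_0=A\,p_t(H),\qquad p_t(h)=1-\prod_{s<t}(1-\eta_sh).\tag{1}$$

Fix $I=(0,h_{\max})$ with $0<h_{\max}\le2/\eta_{\max}$. A *task* is a pair $(A,H)$ with the spectrum of $H$ in $I$. Each task is realized by the finite design $\{\pm\sqrt n\,H^{1/2}e_j\}_{j\le n}$.

The polynomial $p=p_T$ is positive on $I$. Hence $\Delta=W_T-W_0$ has the same rank $r$ and column space as $A$. On $S=\operatorname{row}(\Delta)$, the task's *geometry* is

$$\psi_S(H)=\frac{P_SHP_S}{\operatorname{tr}(P_SHP_S)}.$$

Let $\mathcal C(S)$ be the unit-trace positive semidefinite matrices with range in $S$, and let $\mathcal C_{++}(S)$ be those positive definite on $S$. Both sets have dimension $D-1$, where $D=r(r+1)/2$.

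The observer receives $W_0,W_{t_1},\dots,W_{t_N}$, with $0<t_1<\dots<t_N=T$. In the *fixed-label* setting, the observer also knows $W^\star$. In the *profiled* setting, $W^\star$ is unknown. The identified set $\mathfrak I_S$ consists of the geometries of all tasks that produce the same observations. It is semialgebraic, so it has a well-defined dimension.

"Almost every task of rank $r$" refers to Lebesgue measure on $(A,H)$, with the $r$-dimensional column space of $A$ fixed arbitrarily. Competing tasks need not be generic.

### 3.2 Exact information boundary

By (1), the observations are equivalent to the matrices $Af(H)$ for $f$ in

$$\mathcal F=\begin{cases}\operatorname{span}\{1,p_{t_1},\dots,p_{t_N}\},&\text{fixed-label},\\ \operatorname{span}\{p_{t_1},\dots,p_{t_N}\},&\text{profiled}.\end{cases}$$

Its dimension $d$ is $N+1$ or $N$, respectively. Define

$$\mathcal G=\mathcal F^2:=\operatorname{span}\{f_1f_2:f_1,f_2\in\mathcal F\},\qquad L=\dim\mathcal G.$$

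A polynomial space of dimension $L$ is a *progression* if it has a basis $w,wu,\dots,wu^{L-1}$ for real rational functions $w,u$. It is an *odd progression* if $L$ is also odd. Define a threshold $n_\star$ and an excess $\delta$ as follows.

| Product space $\mathcal G$ | $n_\star$ | $\delta$ |
|---|---|---|
| Odd progression | $(L-1)r/2$ | $\binom{(n-n_\star)_++1}{2}$ |
| Any other space | $Lr/2$ | $(r+1)(n-n_\star)_+$ |

**Theorem 1 (Exact checkpoint information boundary).** *Fix any schedule, any checkpoint times, either label setting, and $2\le r\le\min(m,n)$.*

***(a) Dimension of the ambiguity.*** *For almost every task of rank $r$,*

$$\dim\mathfrak I_S=\min\{\delta,\ D-1\}.\tag{2}$$

*In particular, $\mathfrak I_S$ is finite exactly when $n\le n_\star$. If $2n\ge(L+1)r$, it contains a neighborhood of $\psi_S(H)$ in $\mathcal C(S)$.*

***(b) Exact identification.*** *Let $h_{\max}\le1/\eta_{\max}$. Suppose that $n\le n_\star-1$, or that $\mathcal G$ is an odd progression and $n\le n_\star$. For almost every task of rank $r$, the observations determine $P_SHP_S$ and all $n$ eigenvalues of $H$.*

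***(c) Limits of total ambiguity.*** *Let $h_{\max}\le1/\eta_{\max}$ and $d\ge2$. For every task of rank $r$, the closure of $\mathfrak I_S$ is a compact subset of $\mathcal C_{++}(S)$.*

For $d=1$, Anonymous (2026) prove $\mathfrak I_S=\mathcal C_{++}(S)$. Under the spectral bound in part (c), either the label map or one additional checkpoint rules out this conclusion.

The extra spectral bound in part (b) cannot be dropped. With constant step $\eta$ and even checkpoint times, the eigenvalues $h$ and $2/\eta-h$ are indistinguishable. Appendix B proves the theorem.

### 3.3 Choosing the checkpoint times

Call the times *Sidon* if the sums $t_i+t_j$, $0\le i\le j\le N$, are distinct, where $t_0=0$.

**Corollary 1 (Checkpoint counts).** *The following hold for almost every task of rank $r\ge2$. In (c) and (d), assume $h_{\max}\le1/\eta_{\max}$.*

*(a) With fixed labels and only the endpoint, every schedule gives*

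$$\dim\mathfrak I_S=\min\left\{\binom{n-r+1}{2},\ \binom{r+1}{2}-1\right\}.$$

*(b) For any schedule and times, $\mathfrak I_S$ is infinite if $d(d+1)r<4n$.*

*(c) For any schedule, Sidon times with $d\ge3$ determine the geometry if $d(d+1)r\ge4(n+1)$. Such times exist whenever $T\ge8N^2$.*

*(d) With a constant step and $t_j=jt_1$, the geometry is determined if and only if $(d-1)r\ge n$.*

The dimension in (a) is positive whenever $2\le r\le\min(m,n-1)$, so it implies Theorem 1(a) of Anonymous (2026). Parts (b) and (c) give the square-root law.

For example, take fixed labels, $n=4096$ and $r=16$. Any choice of 30 checkpoints after initialization leaves a continuum of geometries, while 31 checkpoints at Sidon times determine the geometry. Equal spacing at a constant step requires 256.

## 4 Identification Through Matrix Moments

### 4.1 From checkpoints to moments

The column space of $A$ is observed, so we take $m=r$. Diagonalize $H=\sum_ix_iv_iv_i^\top$ with orthonormal $v_i$, and put $a_i=Av_i$. We call $(x_i,a_i)$ an *atom* with *node* $x_i$, and call $z=(x_i,a_i)_{i\le n}$ a *configuration*. Its moments are

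$$M_z(g)=\sum_{i=1}^ng(x_i)a_ia_i^\top=Ag(H)A^\top.$$

The polynomial map $\mu_{\mathcal G}:\mathbb R^{n(r+1)}\to\mathbb R^{LD}$ sends $z$ to the restriction of $M_z$ to $\mathcal G$. Put $g_*(h)=hp(h)^2$.

**Proposition 1 (Moment reduction).** *The configurations of tasks compatible with the observations are exactly the $z'\in(I\times\mathbb R^r)^n$ satisfying $\mu_{\mathcal G}(z')=\mu_{\mathcal G}(z)$. In the orthonormal basis $Q=\Delta^\top(\Delta\Delta^\top)^{-1/2}$ of $S$, such a task satisfies*

$$Q^\top H'Q=M_z(p^2)^{-1/2}\,M_{z'}(g_*)\,M_z(p^2)^{-1/2}.\tag{3}$$

The geometry therefore depends on one additional moment. This moment is not directly observed, because $\deg g_*=2T+1$ and all elements of $\mathcal G$ have degree at most $2T$.

### 4.2 Counting independent moments

Throughout, "generic" means outside a proper algebraic subset.

**Proposition 2 (Rank of the moment map).** *Let $\mathcal G$ be any real polynomial space of dimension $L\ge1$, and let $n\ge r\ge2$. The generic rank of $d\mu_{\mathcal G}$ is $\min\{n(r+1),LD\}$, with one exception. If $\mathcal G$ is a progression, $L=2k+1$, and $n=kr+j$ with $0<j<r$, then the generic nullity is $\binom{j+1}{2}$.*

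Appendix A proves both propositions.

## 5 Conclusion

In linear regression, the product space of the checkpoint polynomials determines the dimension of the remaining ambiguity. Endpoint ambiguity is typical even with known labels, and about $2\sqrt{n/r}$ well-timed checkpoints remove it.

When $\mathcal G$ is not an odd progression and $n=\lfloor Lr/2\rfloor$, we prove finiteness but do not decide uniqueness. The results assume exact weights and full-batch training. They provide neither a stable recovery algorithm nor a lower bound on the diameter of the identified set.

## A Proofs for the Moment Map

We use two elementary facts. First, a matrix with polynomial entries attains its maximal rank generically. One configuration therefore proves a lower bound on the generic rank.

Second, on any finite-dimensional polynomial space, vanishing conditions of prescribed multiplicities at generic nodes have maximal rank. To see this, impose the conditions one node at a time, avoiding the zeros of the Wronskian of the remaining subspace. We call this *generic interpolation*.

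Standard facts about semialgebraic dimension are in Bochnak et al. (1998, §§2.8 and 9.3).

### A.1 Proof of Proposition 1

Let $f_1,\dots,f_d$ be a basis of $\mathcal F$, and stack the observed matrices $Af_s(H)$ into $B\in\mathbb R^{dr\times n}$. The blocks of $BB^\top$ are $M_z(f_sf_{s'})$. Compatible tasks thus have equal moments on $\mathcal G$.

Conversely, suppose $z'$ has these moments. Put $A'=[a_1',\dots,a_n']$ and $H'=\operatorname{diag}(x_i')$, and form the corresponding stack $B'$. Since $B'B'^\top=BB^\top$, there is an orthogonal $O$ with $B=B'O$. The task $(A'O,O^\top H'O)$ has configuration $z'$ and the required observations.

Equation (3) follows from $\Delta\Delta^\top=M_z(p^2)$ and $\Delta H'\Delta^\top=M_{z'}(g_*)$. □

The map from an orthonormal eigenbasis and a configuration to $(A,H)$ is smooth between manifolds of equal dimension. It sends null sets to null sets. It therefore suffices to prove almost-everywhere statements for configurations.

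### A.2 Recognizing progressions

The next lemma is the linear form of Vosper's theorem (see Bachoc et al., 2018, Theorem 5.3). We include its short proof over $\mathbb R$.

**Lemma 1 (Smallest product spaces).** *If a polynomial space $\mathcal E$ has dimension $k+1\ge2$, then $\dim\mathcal E^2\ge2k+1$. Equality forces $\mathcal E$ to be a progression.*

*Proof.* Choose a basis $f_0,\dots,f_k$ with degrees $b_0<\dots<b_k$, and put $\mathcal E_j=\operatorname{span}\{f_0,\dots,f_j\}$. The dimension of a polynomial space equals the number of degrees it contains. There are at least $2k+1$ distinct sums $b_i+b_j$, with equality only for an arithmetic progression.

In the equality case, for $j<k$, the elements of $\mathcal E^2$ of degree at most $b_0+b_{j+1}=b_1+b_j$ form a space of dimension $j+2$. This space equals $f_0\mathcal E_{j+1}$ and contains $f_1\mathcal E_j$. Thus multiplication by $u=f_1/f_0$ maps $\mathcal E_j$ into $\mathcal E_{j+1}$, and $f_0,f_0u,\dots,f_0u^k$ is a basis. □

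Now let $L=2k+1\ge3$, and let $\gamma(h)$ be a column of basis polynomials of $\mathcal G$. For real $k$-tuples $X,Y$ with concatenation $(y_1,\dots,y_{2k})$, set

$$g_{XY}(h)=\frac{\det[\gamma(y_1),\dots,\gamma(y_{2k}),\gamma(h)]}{\prod_{i<j}(y_j-y_i)}.$$

By divided differences, this extends to a symmetric polynomial in the $y_i$, including at repeated nodes. It is nonzero exactly when vanishing at these nodes, with multiplicity, imposes $2k$ independent conditions on $\mathcal G$. In that case it spans the solutions.

Call $(X,Y)$ *regular* if its $2k$ nodes are distinct and $g_{XX},g_{YY},g_{XY}$ are nonzero. By generic interpolation, generic $(X,Y)$ are regular.

**Lemma 2 (Nonconstant ratio).** *If $\mathcal G$ is not a progression, then*

$$R=\frac{g_{XX}\,g_{YY}}{g_{XY}^2}$$

*is nonconstant for some regular $(X,Y)$.*

*Proof.* Suppose $R$ is always constant. Fix the tuple $Y$ of one regular $(X,Y)$. The subspace $\mathcal E\subset\mathcal G$ vanishing on $Y$ has dimension $k+1$.

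The tuples $X$ for which $(X,Y)$ is regular form a nonempty open subset of $\mathbb R^k$. The semialgebraic map $X\mapsto[g_{XY}]\in\mathbb P(\mathcal E)$ is finite-to-one, because $X$ consists of roots of $g_{XY}$. Its image has dimension $k$ and hence nonempty interior.

Every $[f]$ in this image satisfies $f^2\in g_{YY}\mathcal G$. This condition is algebraic in $f$, so it holds throughout $\mathcal E$. Polarization gives $\mathcal E^2\subseteq g_{YY}\mathcal G$. By Lemma 1, equality holds and $\mathcal E$ is a progression. Then $\mathcal G=\mathcal E^2/g_{YY}$ is a progression, a contradiction. □

### A.3 Block configurations

The differential of $\mu_{\mathcal G}$ sends $(\xi_i,b_i)_{i\le n}$ to

$$g\longmapsto\sum_i\Big[\xi_i\,g'(x_i)a_ia_i^\top+g(x_i)(a_ib_i^\top+b_ia_i^\top)\Big].\tag{4}$$

Partition the $r$ coordinates into blocks of size one (*singles*) or two (*pairs*). Assign each atom to a block and require its vector $a_i$ to be supported there.

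The diagonal block $(J,J)$ of (4) involves only $\xi_i$ and the $J$-components of $b_i$, for atoms in $J$. An off-diagonal block $(J,J')$ involves only the $J'$-components of $b_i$ for atoms in $J$, and the $J$-components for atoms in $J'$. These sets of unknowns are disjoint. Thus (4) is a direct sum of linear maps, which we call its *pieces*.

**Lemma 3 (Ranks of the pieces).** *The following hold for a generic configuration with a given block assignment. In (ii) and (iii), assume that $L=2k+1$, that $\mathcal G$ is not a progression, and that every pair carries $L$ atoms.*

*(i) A single with $c$ atoms has a diagonal piece with $2c$ unknowns. Singles with $c$ and $c'$ atoms share a piece with $c+c'$ unknowns. Each of these pieces has $L$ equations and maximal rank.*

*(ii) The piece between a pair and a single with $c$ atoms is injective for $c=k$ and surjective for $c=k+1$.*

*(iii) The diagonal piece of a pair and the piece between two pairs are bijective.*

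*Proof.* Each assertion is a Zariski-open condition, so we may use a different configuration for each.

Part (i) is generic interpolation, transposed. For (ii), put $k$ of the pair's atoms on one axis and $k+1$ on the other. The piece splits into two scalar pieces as in (i), with $c+k$ and $c+k+1$ unknowns. The claim follows.

The pieces in (iii) are square, of sizes $3L$ and $4L$. We show that their transposes are injective. Take $X,Y,R$ from Lemma 2.

*Diagonal piece.* An element of the kernel of the transpose is a symmetric $2\times2$ matrix $\Phi$ with entries in $\mathcal G$ such that

$$\Phi(x_i)a_i=0,\qquad a_i^\top\Phi'(x_i)a_i=0$$

at every atom of the pair. Use the vector $e_1$ at the nodes $X$, the vector $e_2$ at the nodes $Y$, and $(1,1)^\top$ at one further node $t$. Choose $t$ so that $g_{XX},g_{YY},g_{XY}$ and $R'$ are nonzero there. The first $2k$ atoms force

$$\Phi_{11}=c_1g_{XX},\qquad\Phi_{22}=c_2g_{YY},\qquad\Phi_{12}=c_3g_{XY}.$$

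The last atom gives $\Phi_{11}(t)=\Phi_{22}(t)=-\Phi_{12}(t)=:\theta$ and

$$0=(\Phi_{11}'+2\Phi_{12}'+\Phi_{22}')(t)=\theta\,\frac{R'(t)}{R(t)}.$$

Hence $\theta=0$ and $\Phi=0$.

*Piece between two pairs.* Here $\Phi\in\mathcal G^{2\times2}$ need not be symmetric. The conditions are $a_i^\top\Phi(x_i)=0$ for the first pair and $\Phi(x_i)a_i=0$ for the second.

Choose $s,t$ outside the zeros of $g_{XX}g_{YY}g_{XY}$ with $R(s)\ne R(t)$. Choose $k$-tuples $X_1,Y_1$ near $X$ and $X_2,Y_2$ near $Y$, with all $4k$ nodes distinct. Put $g_{ab}=g_{X_aY_b}$ and $\widetilde R=g_{11}g_{22}/(g_{12}g_{21})$. By continuity, each $g_{ab}$ is nonzero at $s$ and $t$, and $\widetilde R(s)\ne\widetilde R(t)$.

In the first pair, use $e_a$ at the nodes $X_a$ and $(1,1)^\top$ at $s$. In the second, use $e_b$ at the nodes $Y_b$ and $(1,1)^\top$ at $t$. Then $\Phi_{ab}=c_{ab}g_{ab}$, and the remaining conditions are

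$$c_{1b}g_{1b}(s)+c_{2b}g_{2b}(s)=0,\qquad c_{a1}g_{a1}(t)+c_{a2}g_{a2}(t)=0\qquad(a,b=1,2).$$

Eliminating $c_{21},c_{22},c_{12}$ in turn gives $c_{11}=c_{11}\widetilde R(s)/\widetilde R(t)$. All four coefficients therefore vanish. □

### A.4 Proof of Proposition 2

Deleting atoms preserves injectivity of (4), and adding atoms preserves surjectivity.

**Even $L$.** Use $r$ singles with $L/2$ atoms each. Lemma 3(i) gives a bijection at $n=Lr/2$, which settles every $n$.

**Odd $L=2k+1$, not a progression.** Use $\lfloor r/2\rfloor$ pairs with $L$ atoms each. If $r$ is odd, add a single with $k$ or $k+1$ atoms. Lemma 3 gives injectivity at $n=\lfloor Lr/2\rfloor$ and surjectivity at $n=\lceil Lr/2\rceil$.

**Odd progression.** Singles give injectivity at $n=kr$ and surjectivity at $n=(k+1)r$. For $n=kr+j$ with $0<j<r$, give $j$ singles $k+1$ atoms and the others $k$. Each piece involving only the larger singles has nullity one, and all other pieces are injective. The generic nullity is therefore at most $\binom{j+1}{2}$.

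For the reverse bound, let $w,wu,\dots,wu^{2k}$ be a basis of $\mathcal G$, and take nodes away from the poles of $u$. Let $V$ be the $kr\times n$ matrix whose $i$th column stacks $u(x_i)^sa_i$ for $0\le s<k$. Put $\Omega=\operatorname{diag}(w(x_i))$ and $U=\operatorname{diag}(u(x_i))$. With block indices $0\le s,s'<k$,

$$K_0:=[M_z(wu^{s+s'})]=V\Omega V^\top,\qquad K_1:=[M_z(wu^{s+s'+1})]=VU\Omega V^\top.\tag{5}$$

For every $n$, the generic rank of $K_0$ is $\min(n,kr)$. To attain it, put up to $k$ atoms on each axis, with distinct values of $u$ and nonzero values of $w$. Set any surplus vectors to zero and apply the Vandermonde determinant.

For $n=kr+j$, the larger block matrix $[M_z(wu^{s+s'})]_{0\le s,s'\le k}$ has rank at most $n$. The Schur complement of $K_0$ in it is thus a symmetric $r\times r$ matrix of rank at most $j$. Such matrices form a set of dimension $jr-\binom j2$. This complement and the first $2k$ moments determine the last moment rationally. Hence the generic rank is at most

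$$2kD+jr-\binom j2=n(r+1)-\binom{j+1}{2}.\qquad\square$$

## B Proofs for the Exact Information Boundary

Write $\mu=\mu_{\mathcal G}$, with $\mathcal G=\mathcal F^2$, and put $\mathcal G_+=\mathcal G\oplus\mathbb Rg_*$.

### B.1 Dimension of the ambiguity

**Lemma 4 (Augmented product space).** *The space $\mathcal G_+$ is not an odd progression.*

*Proof.* Suppose it is a progression with ratio $u$. Then $h=g_*/p^2$ is a rational function of $u$. Degrees of rational maps multiply under composition, so $u$ is a Möbius map. It follows that $\mathcal G_+=\omega\operatorname{span}\{1,h,\dots,h^L\}$ for a polynomial $\omega$.

Up to a scalar, $\omega$ is the greatest common divisor of $\mathcal G_+$. Since $p^2$ divides $g_*$, this divisor is $\gcd(\mathcal F)^2$, which has even degree. Comparing largest degrees gives $\deg\omega+L=2T+1$. Thus $\dim\mathcal G_+=L+1$ is even. □

*Proof of Theorem 1(a).* Put $\chi(z)=M_z(g_*)/\operatorname{tr}M_z(g_*)$. By Proposition 1, a fixed semialgebraic diffeomorphism identifies $\mathfrak I_S$ with the image under $\chi$ of the fiber of $\mu$ in $(I\times\mathbb R^r)^n$.

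**The case $2n\ge(L+1)r$.** By Lemma 4 and Proposition 2, $\mu_{\mathcal G_+}$ is a submersion at a generic $z$. We can therefore move $M_z(g_*)$ through an open set while keeping $\mu$ fixed. This proves the neighborhood claim. Both definitions of $\delta$ give $\delta\ge D$ in this range, so (2) holds.

**The case $2n<(L+1)r$.** Proposition 2 now says that the generic nullity of $d\mu$ is $\delta$. Also $L\ge2$, since $n\ge r$. We claim that, for generic $z$, the linear system

$$d\mu(v)=0,\qquad d[M_z(g_*)](v)=\lambda M_z(g_*)\tag{6}$$

has only the solution $(v,\lambda)=(0,0)$. Its coefficients are polynomial in $z$, so one configuration suffices.

Make the first coordinate a single with $\lfloor L/2\rfloor$ atoms. If $L$ is odd, make every other coordinate a single with $(L+1)/2$ atoms. If $L$ is even, group the other coordinates into pairs with $L+1$ atoms each, and give any remaining single $L/2$ atoms. The total number of atoms is

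$$\lfloor L/2\rfloor+\left\lfloor\frac{(L+1)(r-1)}2\right\rfloor=\left\lfloor\frac{(L+1)r-1}2\right\rfloor\ge n.$$

Choose such a configuration generically, with nodes in $I$. By Lemmas 3 and 4, $d\mu_{\mathcal G_+}$ is injective. By Lemma 3(i), the first diagonal piece of $d\mu$ is also injective. Delete surplus atoms, keeping at least one on the first coordinate. Both properties persist, and $M_z(g_*)_{11}>0$.

If (6) holds, all unknowns in the first diagonal piece vanish. The $(1,1)$ entry of the second equation then gives $\lambda=0$. Injectivity of $d\mu_{\mathcal G_+}$ gives $v=0$, proving the claim.

Near a generic $z$, the fiber of $\mu$ is a manifold of dimension $\delta$. The claim says that $\chi$ is an immersion on it. Consequently,

$$\delta\le\dim\mathfrak I_S\le D-1.$$

It remains to bound the entire fiber. The values of $\mu$ whose fibers have dimension above $\delta$ form a semialgebraic set of dimension less than $n(r+1)-\delta$, the generic rank. The preimage of this set has empty interior, so it is null. For almost every $z$, the entire fiber therefore has dimension at most $\delta$, and so does its image under $\chi$. This proves (2). □

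### B.2 Exact identification

**Lemma 5 (Separation of eigenvalues).** *If $h_{\max}\le1/\eta_{\max}$, then $p$ is strictly increasing on $I$. So is $p_t/p$ for every $0<t<T$.*

*Proof.* Each factor $1-\eta_sh$ is positive and decreasing on $I$, which proves the first claim. With $q=\prod_{s<t}(1-\eta_sh)$,

$$\frac p{p_t}=1+\frac{\sum_{s=t}^{T-1}\eta_s\prod_{t\le i<s}(1-\eta_ih)}{(1/q-1)/h}.$$

The numerator of the last fraction is positive and nonincreasing. Its denominator is a convergent power series with positive coefficients, so it is positive and strictly increasing. □

We use two published results. Let $\mathcal X\subset\mathbb P^e_{\mathbb C}$ be an irreducible variety of dimension $r$ contained in no hyperplane. Let $\sigma_n(\mathcal X)$ be the closure of the union of the spans of $n$ points of $\mathcal X$.

- **Identifiability criterion** (Massarenti & Mella, 2024, Theorem 1.5). Suppose the Gauss map, which sends a smooth point to its tangent space, is generically finite. Suppose also that $\dim\sigma_{n+1}(\mathcal X)=(n+1)r+n\le e$. Then a general point of $\sigma_n(\mathcal X)$ lies on exactly one $(n-1)$-plane spanned by $n$ points of $\mathcal X$.
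- **Trisecant lemma** (see Chiantini & Ciliberto, 2002). If $n\le e-r$, the span of $n$ general points of $\mathcal X$ meets $\mathcal X$ only in those points.

*Proof of Theorem 1(b).* Let $\mathrm{ev}_x\in\mathcal G^*$ denote evaluation at $x$, so that

$$\mu(z)=\sum_i\mathrm{ev}_{x_i}\otimes a_ia_i^\top.\tag{7}$$

We first show that, for generic $z$, every $z'$ with $\mu(z')=\mu(z)$ has the same summands up to order.

**Odd progression, $L=2k+1$ and $n\le kr$.** Generically, $K_0$ in (5) has rank $n$ and the values $u(x_i)$ are finite and distinct. We may also assume that $u$ is finite at the nodes of $z'$. Indeed, replacing $(w,u)$ by $(w(1+\epsilon u)^{2k},\,u/(1+\epsilon u))$ preserves $\mathcal G$. For small $\epsilon\ne0$, it removes those poles and preserves the conditions on $z$.

The two configurations have the same $K_0$ and $K_1$. Since $K_0$ has rank $n$, both $V$ and $V'$ have full column rank and the same range. Thus $V'=VG$ for an invertible $G$, and

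$$G\Omega'G^\top=\Omega,\qquad GU'\Omega'G^\top=U\Omega.$$

As $\Omega$ is invertible, $GU'G^{-1}=U$. The diagonal entries of $U$ are distinct, so after reordering, $U'=U$ and $G$ is diagonal. Hence $a_i'=G_{ii}a_i$ and $G_{ii}^2w(x_i')=w(x_i)$. The $i$th summands of (7) therefore agree on every $wu^s$.

**Other spaces, $n+1\le Lr/2$.** Let $\mathcal X\subset\mathbb P^{LD-1}_{\mathbb C}$ be the closure of the points $[\mathrm{ev}_x\otimes aa^\top]$, with $x$ and $a$ complex. It is the Segre product of a curve spanning $\mathbb P^{L-1}$ and the quadratic Veronese variety of $\mathbb P^{r-1}$. It is irreducible, has dimension $r$, and lies in no hyperplane.

The cone over $\sigma_{n+1}(\mathcal X)$ is the closure of the image of the complexified moment map with $n+1$ atoms. Since $(n+1)(r+1)\le LD$, Proposition 2 gives

$$\dim\sigma_{n+1}(\mathcal X)=(n+1)r+n\le LD-1.$$

At a general point $[c\otimes v]$, the affine tangent space is $T_c\otimes v+c\otimes T_v$. Here $T_c$ and $T_v$ are the affine tangent spaces of the factors, of dimensions $2$ and $r$. A tensor $c'\otimes v+c\otimes v'$ has rank at most one exactly when $c'\in\mathbb Cc$ or $v'\in\mathbb Cv$. These tensors form the union of two subspaces, neither containing the other, which meet in $\mathbb C(c\otimes v)$. The tangent space thus determines the point, and the Gauss map is generically finite.

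Both cited results now apply. For generic $z$, the point $[\mu(z)]$ lies outside the smaller variety $\sigma_{n-1}(\mathcal X)$. The summands of $z'$ are therefore independent. By the identifiability criterion they span the same plane as those of $z$. By the trisecant lemma they define the same projective points, and by independence their coefficients agree. The excluded real configurations lie in a proper algebraic set and hence form a null set.

**Recovering the atoms.** In either case, after reordering,

$$g(x_i)a_ia_i^\top=g(x_i')a_i'a_i'^\top\qquad(g\in\mathcal G),$$

with $a_i\ne0$. Taking $g=p^2$ and $g=fp$ shows that $f/p$ has the same value at $x_i$ and $x_i'$ for every $f\in\mathcal F$.

With fixed labels, take $f=1$. In the profiled setting, $n_\star>0$ forces $N\ge2$, and we take $f=p_{t_1}$. Lemma 5 gives $x_i'=x_i$, and then $a_i'a_i'^\top=a_ia_i^\top$. The spectrum and $M_z(g_*)$ are determined. Equation (3) determines $P_SHP_S$. □

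### B.3 Limits of total ambiguity

*Proof of Theorem 1(c).* Every compatible $z'$ satisfies $M_{z'}(g_*)\preceq h_{\max}M_z(p^2)$. By (3), it suffices to find a positive-definite lower bound independent of $z'$.

With fixed labels, put $\beta=\sum_s\eta_s$, so that $0<p(h)\le\beta h$ on $I$. For a unit vector $v$, the functional $\langle g\rangle=v^\top M_{z'}(g)v$ integrates against a positive measure on $I$. Cauchy–Schwarz gives

$$\langle p^2\rangle^2\le\langle p\rangle\langle p^3\rangle\le\beta\langle p\rangle\langle g_*\rangle.$$

Since $p,p^2\in\mathcal G$,

$$\lambda_{\min}(M_{z'}(g_*))\ge\frac{\lambda_{\min}(M_z(p^2))^2}{\beta\,\lambda_{\max}(M_z(p))}>0.$$

In the profiled setting, $N\ge2$ and $\varrho=p_{t_1}/p$ extends smoothly to $[0,h_{\max}]$. By Lemma 5, $0<\varrho(h)-\varrho(0)\le Ch$ on $I$ for some constant $C$. The polynomial $g=(\varrho-\varrho(0))p^2$ belongs to $\mathcal G$. Hence $M_{z'}(g_*)\succeq C^{-1}M_z(g)\succ0$. □

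### B.4 Proof of Corollary 1

**(a)** Here $\mathcal G=\operatorname{span}\{1,p,p^2\}$ is an odd progression, so $n_\star=r$. Apply (2).

**(b)** Always $L\le d(d+1)/2$, so $n_\star\le d(d+1)r/4<n$.

**(c)** Since $\deg p_t=t$, the space $\mathcal F$ has a basis whose degrees $b_1<\dots<b_d$ have distinct pairwise sums. The pairwise products form a basis of $\mathcal G$, so $L=d(d+1)/2$.

The degrees in a progression form an arithmetic progression. To see this, replace $u$ by $u-u(\infty)$ if $u(\infty)$ is finite, and read off the degrees of $wu^s$. The first and last gaps in the degree set of $\mathcal G$ are $b_2-b_1$ and $b_d-b_{d-1}$. For $d\ge3$, the Sidon property makes them different. Thus $\mathcal G$ is not a progression, and Theorem 1(b) applies with $n_\star=d(d+1)r/4$.

For existence, choose a prime $\pi$ with $N<\pi\le2N$. The integers $t_j=2\pi j+(j^2\bmod\pi)$, $0\le j<N$, have distinct pairwise sums (Erdős & Turán, 1941) and are less than $4N^2$. Appending $t_N=T\ge8N^2$ preserves this property.

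**(d)** Put $u=(1-\eta h)^{t_1}$. With fixed labels, $\mathcal F=\operatorname{span}\{1,u,\dots,u^{d-1}\}$. In the profiled setting, $\mathcal F=(1-u)\operatorname{span}\{1,u,\dots,u^{d-1}\}$. In both cases $\mathcal G$ is a progression of dimension $2d-1$, so $n_\star=(d-1)r$. Parts (a) and (b) of Theorem 1 give the two directions. □
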